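\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\Pit}{\mathit{\Pi}}
\DeclareMathOperator{\rank}{rank}

\title{Unlabeled Sampling by a Rank-One Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Dokmani\'c says that for almost every $m \times n$ matrix $A$ with $m \geq 2n$, the vector $y = TAx$ determines $x$, exactly or up to a scale, even if $T$ is an unknown member of a countable family of invertible, diagonalizable matrices. We give a short proof. If two non-proportional signals produced the same data, a rank-one change of $A$ would increase the rank of a matrix whose rank is already maximal. The argument uses no eigenbasis, Jordan form or dimension theory of varieties, and it does not split into cases according to eigenvalue multiplicities. Diagonalizability is never needed. The same idea proves the theorem of Unnikrishnan, Haghighatshoar and Vetterli on samples that are both shuffled and incomplete.
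\end{abstract}

\section{Introduction}

Suppose that $m$ thermometers are placed at known points of a building whose temperature profile depends linearly on $n$ parameters. All readings reach the base station, but the identities of the senders are lost on the way. Do the readings still determine the profile?

This is an instance of the model
\begin{equation}
    \label{eq:model}
    \tag{UT}
    y = TAx, \qquad T \in \mathcal{T},
\end{equation}
in which we know $A \in \C^{m \times n}$ and a family of matrices $\mathcal{T}$, but neither the signal $x \in \C^n$ nor the transformation $T$. For the thermometers, $\mathcal{T}$ consists of the permutation matrices. Other families describe unknown gains or filters. Applications to acoustics, localization and communications are surveyed in \cite{Dok}.

Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV} proved that, for a random $A$, any $2n$ unlabeled entries of $Ax$ determine $x$. Dokmani\'c \cite{Dok} found that $m \geq 2n$ suffices, up to a possible scale ambiguity, for countable families of invertible, diagonalizable matrices. Tsakiris \cite{Tsa} independently studied finite families of arbitrary linear maps under the name of homomorphic sensing, and developed the subject with Peng \cite{TP,PT}.

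For invertible transformations everything reduces to the equation $Ax = TAz$, where now $T = T_1^{-1}T_2$ with $T_1, T_2 \in \mathcal{T}$. The proof in \cite{Dok} diagonalizes $T$, passes to a row echelon form, and treats three ranges of the largest eigenvalue multiplicity. The shortest earlier argument we know, due to Tsakiris and Peng \cite[Lemma~3]{TP}, also diagonalizes $T$. It has two cases, and in the main one it builds a good $A$ by pairing eigenvectors. Neither argument covers every family of diagonalizable matrices, since diagonalizability is not inherited by quotients:
\[
    \begin{bmatrix} 1 & 0 \\ 0 & 2 \end{bmatrix}^{-1}
    \begin{bmatrix} 1 & 1 \\ 0 & 2 \end{bmatrix}
    =
    \begin{bmatrix} 1 & 1 \\ 0 & 1 \end{bmatrix}.
\]
General $T$ is handled in \cite[Proposition~2]{Tsa}, through three lemmas that pair and truncate Jordan chains case by case. That construction is also an ingredient of \cite{PT}.

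In this letter we prove the whole of \cite[Theorem~2]{Dok}, non-diagonalizable quotients included, without constructing a good $A$. For almost all $A$ the rank of $[\,A \ \ {-TA}\,]$ is as large as it can be, and we never need to know its value. A nonzero solution of $Ax = TAz$ forces the range of this matrix to miss some direction. Unless $x$ is a multiple of $z$, we can move $Ax$ in that direction while keeping $Az$ fixed, and the rank goes up.

The perturbation step is a classical device due to Flanders \cite{Fla}: every member of a linear space of matrices maps the nullspace of a member of maximal rank into the range of that member (see \cite[Lemma~6.2]{dSP} for this formulation). We prove what we need of it in one displayed line. It does the job that dimension counts do in phase retrieval \cite{BCE} and in inverse problems with random inputs \cite{Alb}. Our contribution is the observation that it replaces the constructions described above. We claim novelty for the proofs only, and we discuss uniqueness, not algorithms.

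\section{Main Result}

Let $m, n \geq 1$, and write $\range(\cdot)$ for the range of a matrix. As in \cite{Dok}, ``almost all $A$'' refers to Lebesgue measure on either $\C^{m \times n}$ or $\R^{m \times n}$. In both cases the signals and the transformations may be complex.

We use one standard fact: a nonzero polynomial with complex coefficients is nonzero almost everywhere, whether its variables are real or complex. Applied to a largest minor that is not identically zero, it shows that \emph{a matrix which depends linearly on $A$ attains its maximal rank over $\C^{m \times n}$ at almost all $A$}. For example, if $N$ is a fixed matrix with $m$ columns, then almost all $A$ satisfy
\begin{equation}
    \label{eq:generic}
    \rank(NA) = \min\{\rank N,\, n\},
\end{equation}
because $A$ can be chosen to pick out independent columns of $N$.

We start with two transformations, $I$ and $T$.

\begin{lem}
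    \label{lem:main}
    Let $T \in \C^{m \times m}$ be arbitrary and $m \geq 2n$. For almost all $A$, every solution $(x,z) \neq (0,0)$ of $Ax = TAz$ satisfies $x = \lambda z$ for some $\lambda \in \C$ with $\rank(T - \lambda I) < n$.
\end{lem}

\begin{proof}
    Put $M(A) = [\,A \ \ {-TA}\,]$. For almost all $A$, this matrix has its maximal rank $r$, and \eqref{eq:generic} holds for $N = I$ and for the finitely many singular matrices $N = T - \lambda I$. Fix such an $A$. Since $\rank A = n$, \eqref{eq:generic} holds for the invertible $T - \lambda I$ as well.

    Let $v = \left[\begin{smallmatrix} x \\ z \end{smallmatrix}\right] \neq 0$ satisfy $M(A)v = 0$. Then $r < 2n \leq m$, so some $w \in \C^m$ lies outside $\range(M(A))$.

    Suppose that $x \notin \C z$. Choose $B \in \C^{m \times n}$ with $Bx = w$ and $Bz = 0$; a matrix of rank one will do. Then $M(A+tB)v = tw$, so for every $t \neq 0$,
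    \begin{equation}
        \label{eq:key}
        \rank\,[\,M(A+tB) \ \ w\,] = \rank M(A+tB) \leq r.
    \end{equation}
    Minors are continuous in $t$, so $\rank\,[\,M(A) \ \ w\,] \leq r$ too. This contradicts the choice of $w$.

    Hence $x = \lambda z$ for some $\lambda$, and $z \neq 0$. The equation now reads $(T - \lambda I)Az = 0$, and \eqref{eq:generic} gives $\rank(T - \lambda I) < n$.
\end{proof}

To state the theorem in the notation of \cite{Dok}, let $p(T)$ be the largest dimension of an eigenspace of $T$, and let $\bar{\lambda}(T)$ be the corresponding eigenvalue, with ties resolved in favor of $1$.

\begin{thm}[{cf.\ \cite[Theorem~2]{Dok}}]
    \label{thm:main}
    Let $\mathcal{T} \subset \C^{m \times m}$ be a finite or countably infinite family of invertible matrices, and let $m \geq 2n$. For almost all $A$, the following holds simultaneously for all $x \in \C^n$ and $T \in \mathcal{T}$ in \eqref{eq:model}.
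    \begin{enumerate}
        \item If every pair $T_1, T_2 \in \mathcal{T}$ satisfies $p(T_1^{-1}T_2) \leq m - n$ or $\bar{\lambda}(T_1^{-1}T_2) = 1$, then $y$ determines $x$.
        \item In any case, $y$ determines $x$ up to a nonzero factor from the at most countable set
        \[
            \mathcal{A} = \{ \bar{\lambda}(T_1^{-1}T_2) : p(T_1^{-1}T_2) > m - n \},
        \]
        where $T_1$ and $T_2$ range over $\mathcal{T}$.
    \end{enumerate}
\end{thm}

\begin{proof}
    A countable union of null sets is null, so almost all $A$ satisfy Lemma~\ref{lem:main} for all quotients $T_1^{-1}T_2$ at once. Let $T_1Ax = T_2Az$ with $x \neq z$. By the lemma, $x = \lambda z$, where the $\lambda$-eigenspace of $T_1^{-1}T_2$ has dimension greater than $m - n \geq m/2$. No other eigenspace can be as large, so $\lambda = \bar{\lambda}(T_1^{-1}T_2)$ and $p(T_1^{-1}T_2) > m - n$. Also $\lambda \neq 0$ by invertibility. This proves 2). Under the hypothesis of 1) we get $\lambda = 1$, contrary to $x \neq z$.
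\end{proof}

The proof of the main result is now complete. The eigenvalue found in it also has algebraic multiplicity greater than $m-n \geq m/2$. The theorem therefore holds, with the same proof, if $p$ and $\bar{\lambda}$ are defined by algebraic multiplicity instead.

We turn to permutations, for which a count of nonzero entries replaces the usual decomposition into cycles. Call a $k \times m$ matrix a \emph{row-selection matrix} if its rows are distinct rows of the $m \times m$ identity, in any order. For $k = m$ these are the permutation matrices.

\begin{lem}
    \label{lem:selection}
    If $S_1, S_2$ are $k \times m$ row-selection matrices and $\lambda \neq 1$, then $\rank(S_2 - \lambda S_1) \geq k/2$.
\end{lem}

\begin{proof}
    Let $N = S_2 - \lambda S_1$ have rank $\rho$. The sum of the columns of $N$ has all $k$ entries equal to $1 - \lambda \neq 0$. It is a linear combination of $\rho$ columns of $N$, each of which has at most two nonzero entries. Thus $k \leq 2\rho$.
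\end{proof}

Below the threshold $m = 2n$, it is enough to compare the dimensions of two nullspaces.

\begin{prop}[Partial converse]
    \label{prop:converse}
    Let $m < 2n$, and let $T_1, T_2 \in \C^{m \times m}$ satisfy $\rank(T_1 - T_2) > m - n$. For almost all $A$, the equation $T_1Ax = T_2Az$ has a solution with $x \neq z$.
\end{prop}

\begin{proof}
    The solutions $(x,z)$ form a space of dimension at least $2n - m$. By \eqref{eq:generic}, for almost all $A$ those with $x = z$ form a space of dimension $\max\{0,\, n - \rank(T_1 - T_2)\} < 2n - m$.
\end{proof}

This contains \cite[Proposition~4]{Dok}, whose hypothesis $p(T_1^{-1}T_2) \leq m - n$ gives $\rank(T_1 - T_2) \geq n > m - n$. We can now answer the question about the thermometers.

\begin{cor}[{cf.\ \cite{UHV,Dok}}]
    \label{cor:permutations}
    Let $m \geq 2$ and let $\mathcal{T}$ consist of all $m \times m$ permutation matrices. If $m \geq 2n$, then for almost all $A$ every $x$ is determined by $y$ in \eqref{eq:model}. If $m < 2n$, then for almost all $A$ two different signals can produce the same $y$.
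\end{cor}

\begin{proof}
    Let $m \geq 2n$. A permutation matrix $\Pit$ with $p(\Pit) > m - n$ has $\rank(\Pit - \bar{\lambda}(\Pit) I) < n \leq m/2$, so $\bar{\lambda}(\Pit) = 1$ by Lemma~\ref{lem:selection}. Since $\mathcal{T}$ is a group, part 1) of Theorem~\ref{thm:main} applies.

    If $2 \leq m < 2n$, then $n \geq 2$. The cyclic shift $C$ fixes only the constant vectors, so $\rank(I - C) = m - 1 > m - n$, and Proposition~\ref{prop:converse} applies.
\end{proof}

\section{Extension to rectangular matrices}

If some readings are lost as well as unlabeled, the transformations are row-selection matrices and cannot be inverted. This case is discussed heuristically in \cite{Dok}. It is proved combinatorially in \cite{UHV}, and deduced from general theorems on non-invertible maps in \cite{Tsa,PT}. The perturbation argument needs only a small addition to cover it.

\begin{prop}
    \label{prop:rectangular}
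    Let $T_1, T_2 \in \C^{k \times m}$ with $\rank T_1 \geq 2n$. For almost all $A$, every solution $(x,z) \neq (0,0)$ of $T_1Ax = T_2Az$ satisfies $x = \lambda z$ for some $\lambda \in \C$ with $\rank(T_2 - \lambda T_1) < n$.
\end{prop}

\begin{proof}
    The role of the eigenvalues is played by
    \[
        L = \{\lambda \in \C : \rank(T_2 - \lambda T_1) < 2n\}.
    \]
    This set is finite: $T_1$ has a nonzero minor of order $2n$, and the same minor of $T_2 - \lambda T_1$ is a polynomial in $\lambda$ of degree exactly $2n$. Put $M(A) = [\,T_1A \ \ {-T_2A}\,]$. For almost all $A$, this matrix has its maximal rank $r$, and \eqref{eq:generic} holds for all $N = T_2 - \lambda T_1$ with $\lambda \in L$. Fix such an $A$.

    Let $v = \left[\begin{smallmatrix} x \\ z \end{smallmatrix}\right] \neq 0$ satisfy $M(A)v = 0$, so that $r < 2n$. For any $B$, the vector $w = M(B)v$ satisfies $M(A+tB)v = tw$. Thus \eqref{eq:key} holds, and letting $t \to 0$ gives $w \in \range(M(A))$. Consequently the subspace
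    \[
        W = \{ T_1Bx - T_2Bz : B \in \C^{m \times n} \}
    \]
    has dimension less than $2n$.

    If $x \notin \C z$, we can take $Bz = 0$ and $Bx$ arbitrary, so $W$ contains $\range(T_1)$, which is too large. Hence $x = \lambda z$ with $z \neq 0$. Then $W = \range(T_2 - \lambda T_1)$, so $\lambda \in L$. Since $(T_2 - \lambda T_1)Az = 0$, the claim follows from \eqref{eq:generic}.
\end{proof}

\begin{cor}[{\cite{UHV}}]
    Let $m \geq k \geq 2n$. For almost all $A$, and for all $k \times m$ row-selection matrices $S_1, S_2$, the equation $S_1Ax = S_2Az$ implies $x = z$.
\end{cor}

\begin{proof}
    Apply Proposition~\ref{prop:rectangular} to the finitely many pairs $S_1, S_2$. A nonzero solution has $x = \lambda z$ with $\rank(S_2 - \lambda S_1) < n \leq k/2$, and Lemma~\ref{lem:selection} forces $\lambda = 1$.
\end{proof}

\section{Conclusion and open questions}

Uniqueness under an unknown transformation comes from maximality of rank. Maximality for $[\,A \ \ {-TA}\,]$ makes any two signals with the same data proportional. Maximality for $(T - \lambda I)A$ then identifies the possible factor. The only spectral information needed in Lemma~\ref{lem:main} is that a matrix has finitely many eigenvalues.

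The proof perturbs $A$ in a freely chosen rank-one direction, so it does not apply as it stands to structured matrices, such as those obtained by sampling sinusoids. It would be useful to know which structured families contain enough directions. Another question is whether a quantitative form of \eqref{eq:key} yields bounds on the sensitivity to noise.

\end{document}
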